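# Single Observation Search Has a Logarithmic Minimax Rate When Only the Average Standard Deviation of the Noise Is Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single observation search optimizes a noisy function without evaluating any design point twice. We determine the worst-case cost of this restriction when the feasible set is a finite union of compact convex sets of positive dimension and the standard deviation of the noise is bounded only on average over that set. For bounded Lipschitz objectives, the best single observation algorithm has error of order $(\log n)^{-1/(d^*+1)}$ after $n$ evaluations, where $d^*$ is the largest dimension of a piece. With unlimited replication the order is $n^{-1/(3d^*+2)}$. For single observation estimates of the optimal value, we obtain the exact asymptotic constant over every convex class of such objectives. A fixed number $m$ of observations per point replaces $\log n$ by $m\log n$, up to constants, and the lower bound is uniform in $m$.

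*Keywords:* Simulation optimization, single observation search, replication, minimax lower bounds, heteroscedastic noise

## 1. Introduction

An algorithm that optimizes a stochastic simulation can reduce noise by repeating the simulation at one design point or by pooling single runs from neighboring points. The two devices look interchangeable when the objective is continuous. However, neighboring points with nearly equal means may have very different noise distributions. We show that this can make pooling exponentially more expensive than repetition.

The problem under study is

$$f^*=\min_{x\in S} f(x),\qquad f(x)=\mathbb E[g(x,\xi)],\tag{P}$$

where only noisy values $g(x,\xi)$ are observable. The set $S\subset\mathbb R^d$ is a finite union of compact convex pieces, so it may involve both integer and continuous variables. We take every piece to have positive dimension and write $d^*$ for the largest dimension. Let $\sigma(x)$ be the standard deviation of $g(x,\xi)$, and let $\mu$ be a mixture of the uniform distributions on the pieces.

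Kiatsupaibul, Smith and Zabinsky [12, 13] analyzed single observation search algorithms (SOSA), which average over shrinking balls. Related methods appear in [1, 18]. In [13] they prove almost sure convergence on mixed feasible sets under uniformly bounded noise, and they report an experiment that favors SOSA over replication. No rate is given there. This leaves open whether some choice of sampler and estimator always makes single observations competitive.

The minimax theory known to us bounds the noise uniformly in $x$, through a range or a sub-Gaussian parameter [5, 9] or a moment of order above one [16]. Its rates are polynomial, and it places no limit on replication. Limits on replication matter in distribution-free inference [3, 14] and in the search for a biased coin [10], both for bounded responses. Estimation of a common mean from observations with unequal variances is studied in [6, 7] for Gaussian or symmetric noise. With only a bound on the first absolute moment, a mean cannot be estimated at any uniform rate, by the argument of [2].

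In this paper the main hypothesis is $\int\sigma\,d\mu\le\bar\sigma$. Define

$$\lambda=\max_{v>0}\frac{v}{\cosh v}=0.6627\ldots,$$

a number known as the Laplace limit. Single observations can recover a bounded Lipschitz objective in $L^1(\mu)$ to within $(\lambda+o(1))\bar\sigma/\log n$ (Theorem 1), and no adaptive algorithm improves this constant (Theorem 2). With a fixed number $m$ of observations per point, the best constant lies between $\lambda/(2m-1)$ and $1/m$. Thus the gain has order $m$, although a sample mean reduces $\sigma$ only by $\sqrt m$. Theorem 3 turns these results into minimax errors for $f^*$. For bounded Lipschitz objectives the orders are as follows (Corollary 1 and Theorem 4).

| Bounded quantity | One observation per point | Unlimited replication |
|---|---|---|
| $\int\sigma^2d\mu$ | $n^{-1/(2d^*+2)}$ | $n^{-1/(2d^*+2)}$ |
| $\int\sigma\,d\mu$ | $(\log n)^{-1/(d^*+1)}$ | $n^{-1/(3d^*+2)}$ |
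| $\int\sigma^qd\mu$, $0<q<1$ | does not tend to zero | $n^{-1/(d^*+2+2d^*/q)}$ |

These are worst-case statements. Each hard problem satisfies Assumptions 1–3 of [13], but its noise bound depends on $n$, and its noise distribution varies on a fine spatial scale that depends on the algorithm. As in [13], no continuity of the noise distribution in $x$ is assumed.

Several tools come from earlier work. Randomizing a distribution over a fine partition is used in [3, 14]. The pairing of moment-matched mixtures with polynomial estimators follows the approach of [15], and the use of a modulus of continuity follows [8]. That a distribution without a mean can have several centers, in a related sense, is shown in [17].

## 2. Search Algorithms with Limited Replication

An algorithm with budget $n$ draws each point $X_k$, $k\le n$, from a distribution on $S$ that may depend on the whole past. It then observes $g(X_k,\xi_k)$, where $\xi_k$ is a fresh copy of $\xi$. Its output is any measurable, possibly randomized, function of the history.

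We call it an *$m$-observation algorithm* if its sampling distributions give no mass to points already evaluated $m$ times. The value $m=\infty$ means no restriction. On the sets considered here, every version of SOSA that satisfies Assumption 4 of [13] is a 1-observation algorithm.

For the upper bounds, let $\mathrm{cl}_T(y)=\max\{-T,\min\{y,T\}\}$. Define the Fejér polynomial $Q_m(t)=\sum_{i=0}^{m-1}a_it^i$ by

$$Q_m(\sin^2\varphi)=\left(\frac{\sin m\varphi}{m\sin\varphi}\right)^2 .$$

Then $Q_1\equiv1$, $Q_m(0)=1$, and

$$0\le Q_m(t)\le\min\{1,1/(m^2t)\},\qquad 0\le t\le1.\tag{1}$$

Write $\|\cdot\|_1$ for the norm of $L^1(\mu)$ and $h^*=\min_S h$. Put $\kappa_1=\lambda$ and $\kappa_m=1/m$ for $m\ge2$.

**Search with Log-Averaged Clipping (SLAC)**

The inputs are a class $\mathcal F$ of objectives, the bound $\bar\sigma$, a finite $m$ and a large budget $n$.

**Step 0:** Set $\ell=\log n$, $T_0=\ell$, $T_1=n/\ell^{2d+4}$, $\Lambda=\log(T_1/T_0)$ and $\eta_n=\kappa_m\bar\sigma/\ell+\ell^{-3/2}$. Partition $S$ into cells by a cubic grid of side $\ell^{-2}$.

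**Step 1:** Draw $n'=\lfloor n/m\rfloor$ independent points $X_j$ from $\mu$. Take observations $Y_{j,1},\dots,Y_{j,m}$ at $X_j$.

**Step 2:** Compute

$$U_j=\frac1\Lambda\int_{T_0}^{T_1}\mathrm{cl}_T(Y_{j,1})\sum_{i=0}^{m-1}a_i\prod_{k=2}^{i+1}\frac{|\mathrm{cl}_T(Y_{j,k})|}{T}\;\frac{dT}{T}.$$

**Step 3:** On each cell $E$ with $\mu(E)>0$, set $\hat f=\sum_{j:X_j\in E}U_j/(n'\mu(E))$.

**Step 4:** Consider the functions $h\in\mathcal F$ with $\|h-\hat f\|_1<\eta_n$. Report the midpoint $\hat f_n^*$ of the infimum and supremum of their values $h^*$, and a minimizer $x_n^*$ of one such function. If there is none, report anything.

The choices in Step 4 can be made measurably, using a countable subset of $\mathcal F$ that is dense in the uniform norm. For $m=1$, Step 2 averages the clipped observation over a logarithmic range of clipping levels.

## 3. Rate Analysis

We work under the following conditions.

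**Assumption 1:** $S$ is a finite union of compact convex sets $S_i$, each of dimension at least one. The measure $\mu$ is a mixture, with positive weights, of the uniform distributions on the $S_i$.

We exclude isolated points because SOSA itself replicates there.

**Assumption 2:** The objective belongs to a known convex subset $\mathcal F$ of the class $\mathcal L$ of $L$-Lipschitz functions from $S$ to $[-b,b]$, where $L,b>0$.

**Assumption 3:** The function $g$ is jointly measurable, $\sigma(x)$ is finite for all $x$, and $\int\sigma^q\,d\mu\le\bar\sigma^q$ for a given $\bar\sigma>0$. Unless stated otherwise, $q=1$.

**Definition 1.** Fix $0<\alpha<1/2$. The minimax error $R_n(m,q)$ is the infimum of those $\varepsilon$ for which some $m$-observation algorithm with budget $n$ satisfies $\mathbb P(|\hat f_n^*-f^*|>\varepsilon)\le\alpha$ on every problem meeting Assumptions 2 and 3. We abbreviate $R_n(m)=R_n(m,1)$.

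We use Markov's polynomial inequality [4]: a polynomial $p$ of degree at most $D$ satisfies $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$.

The first lemma shows that clipping cannot cause a large bias at many levels at once.

**Lemma 1.** *If $Z$ has mean zero and standard deviation $\sigma$, then*

$$\int_0^\infty|\mathbb E\,\mathrm{cl}_T(Z)|\,\frac{dT}T\le\lambda\sigma .$$

*Proof.* Suppose first that $Z$ takes two values $-y<0<z$. Then $\sigma=\sqrt{yz}$ and

$$\mathbb E\,\mathrm{cl}_T(Z)=\frac{yz}{y+z}\big(\min\{1,T/z\}-\min\{1,T/y\}\big).$$

This expression has constant sign. The integral equals $\frac{yz}{y+z}|\log(z/y)|=\sigma v/\cosh v$, where $v=\frac12|\log(z/y)|$.

Every mean-zero law is a mixture of mean-zero laws on at most two points [11, Lemma 14.4]. By Jensen's inequality, their standard deviations average to at most $\sigma$. The triangle inequality finishes the proof. □

**Theorem 1.** *Under Assumptions 1–3 and for fixed $m$, SLAC satisfies $\mathbb P(\|\hat f-f\|_1\ge\eta_n)=O(\ell^{-1/2})$, uniformly over all admissible problems.*

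*Proof.* Constants in this proof may depend on $m$. Fix $x$, and write an observation at $x$ as $Y=f+Z$. Let $f_T=\mathbb E\,\mathrm{cl}_T(Y)$, $z_T=\mathbb E\,\mathrm{cl}_T(Z)$ and $\tau_T=\mathbb E|\mathrm{cl}_T(Y)|/T$. By independence of the replications,

$$u(x):=\mathbb E[U_j\mid X_j=x]=\frac1\Lambda\int_{T_0}^{T_1}f_TQ_m(\tau_T)\frac{dT}T .$$

Decompose

$$f_TQ_m(\tau_T)-f=z_TQ_m(\tau_T)+(f_T-f-z_T)Q_m(\tau_T)-f\,(1-Q_m(\tau_T)).\tag{2}$$

Take $n$ so large that $T_0\ge2b$. The quantity $\mathrm{cl}_T(f+Z)-f-\mathrm{cl}_T(Z)$ is at most $b$ in absolute value and vanishes when $|Z|\le T/2$. So the second term of (2) is at most $2b\sigma/T$ in absolute value. Markov's polynomial inequality gives $1-Q_m(\tau_T)\le2m^2\tau_T\le2m^2(b+\sigma)/T$. Hence the last two terms contribute $O((1+\sigma)/\ell)$ to the integral.

For $m=1$, the first term contributes at most $\lambda\sigma$, by Lemma 1. For $m\ge2$, we use

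$$|z_T|\le\mathbb E(|Z|-T)_+\le\frac{\sigma^2}{4T},\qquad |z_T|\le T\tau_T+b .$$

Together with (1), these give, for $T\ge T_0$,

$$|z_T|\,Q_m(\tau_T)\le\Big(1+\frac{bm^2}{T_0}\Big)\min\Big\{\frac T{m^2},\frac{\sigma^2}{4T}\Big\}.$$

The integral of this minimum against $dT/T$ over $(0,\infty)$ is $\sigma/m$.

Now integrate over $x$. Since $\Lambda=\ell-O(\log\ell)$,

$$\|u-f\|_1\le\kappa_m\bar\sigma/\ell+O(\ell^{-2}\log\ell).$$

The function $\mathbb E\hat f$ is the cell average of $u$. Averaging contracts the $L^1$ norm and changes $f$ by $O(\ell^{-2})$. Therefore the same bound holds for $\|\mathbb E\hat f-f\|_1$.

Finally, $|U_j|\le C\min\{|Y_{j,1}|,T_1\}$, so $\mathbb EU_j^2\le C^2T_1(b+\bar\sigma)$. There are $O(\ell^{2d})$ cells, and the Cauchy–Schwarz inequality gives

$$\mathbb E\|\hat f-\mathbb E\hat f\|_1=O\big((\ell^{2d}T_1/n')^{1/2}\big)=O(\ell^{-2}).$$

This norm exceeds $\ell^{-3/2}/2$ with probability $O(\ell^{-1/2})$. □

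For the lower bound we construct two populations of distributions. All members of the first have mean $1$, all members of the second have mean $-1$, and yet $m$ observations from a random member barely distinguish the populations. We need the following quadrature formulas. From now on, $N=2m-1$.

**Lemma 2.** *For $1\le i\le m$ there is a finitely supported signed measure $\chi_i$ on $[0,1]$ such that $\int p\,d\chi_i$ is the coefficient of $t^i$ in $p$, for every polynomial $p$ of degree at most $m$. Moreover,*

$$\int(1+m\sqrt t)\,d|\chi_i|\le8(8m^2)^i,\qquad\int\sqrt t\,d|\chi_1|=N .$$

*Proof.* Suppose $|p(t)|\le1+m\sqrt t$ on $[0,1]$. By (1), $|pQ_m|\le2$ there. Iterating Markov's polynomial inequality bounds the Taylor coefficients of $pQ_m$ and $Q_m$ at zero. On the complex circle $|t|=1/(8m^2)$ this yields $|pQ_m|\le2e$ and $|Q_m-1|\le e^{1/4}-1$, and hence $|p|\le8$. By Cauchy's estimate, the $i$th coefficient of $p$ is at most $8(8m^2)^i$ in absolute value.

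For the norm $\max_{[0,1]}|p(t)|/(1+m\sqrt t)$, the dual unit ball is the convex hull of the functionals $p\mapsto\pm p(t)/(1+m\sqrt t)$. This gives $\chi_i$ for $i\ge2$.

For $i=1$, take $t_j=\sin^2((2j-1)\pi/(2N))$, $j=1,\dots,m$. Let $c_j$ be the value at zero of the $j$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^{j-1}$. Interpolating $(p(t)-p(0))/t$ shows that

$$\chi_1=\sum_j\frac{c_j}{t_j}(\delta_{t_j}-\delta_0)$$

extracts $p'(0)$. The function $\sin(N\varphi)/\sin\varphi$ is a polynomial of degree $m-1$ in $t=\sin^2\varphi$. It equals $N$ at zero and $(-1)^{j-1}/\sqrt{t_j}$ at $t_j$. Therefore $\sum_j|c_j|/\sqrt{t_j}=N$. Since $\sqrt{t_j}\ge1/N$, we also have $\int(1+m\sqrt t)\,d|\chi_1|\le2N^2+mN\le64m^2$. □

For $s=\pm1$, let $\mathcal H_s$ be the set of finitely supported probability laws on $\mathbb R$ with mean $s$. Let $\sigma(P)$ denote the standard deviation of $P$. For a finitely supported signed measure $\nu$ on such laws, put

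$$[\nu]=\int P^{\otimes m}\,\nu(dP).$$

The norm $\|\cdot\|$ of a signed measure is its total absolute mass.

Let $r=e^{2v}$, where $v$ maximizes $v/\cosh v$. Then $v\tanh v=1$, so $r>e^2>5$. Also $\sqrt r+1/\sqrt r=(\log r)/\lambda$.

**Lemma 3.** *For every $m$ and every integer $K\ge36^2$, there are finitely supported probability measures $\pi_s$ on $\mathcal H_s$, $s=\pm1$, with*

$$\|[\pi_1]-[\pi_{-1}]\|\le4r^{-K}\tag{3}$$

*and*

$$\int\sigma\,d\pi_s\le(1+o(1))\,\frac{NK\log r}{\lambda}\quad\text{as }K\to\infty,\text{ uniformly in }m.\tag{4}$$

*If $0<q<1$, one can instead arrange (3) with $\int\sigma^qd\pi_s$ bounded by a constant depending only on $m$ and $q$.*

*Proof.* Let $0<\theta\le1/36$ and $A=144m^2/\theta$. We first express a law of mean $-s$ approximately as a signed combination of laws of mean $s$. We then extend this to $m$ observations, and finally remove the negative weights.

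*One observation.* Put $y_k=s+sA(-r)^k$ and

$$W_k=\frac{r\delta_{y_k}+\delta_{y_{k+1}}}{r+1}.$$

Then $W_k\in\mathcal H_s$ and $\sigma(W_k)=Ar^{k+1/2}$. Telescoping gives

$$\delta_{y_0}=\sum_{k=0}^{K-1}(1+1/r)(-1/r)^kW_k+(-1/r)^K\delta_{y_K}.\tag{5}$$

For $P\in\mathcal H_{-s}$, define $P'=(AP+2\delta_{y_0})/(A+2)$. This law lies in $\mathcal H_s$ and has variance $A\sigma(P)^2/(A+2)+2A$, so

$$\sigma(P')\le\sigma(P)+2\sqrt A.\tag{6}$$

Set

$$z_k=-\frac2A(1+1/r)(-1/r)^k,\qquad\bar P=P'+\sum_{k=0}^{K-1}z_k(W_k-P').$$

We have $P=P'+(2/A)(P'-\delta_{y_0})$, and the coefficients on the right of (5) sum to one. Hence $\|P-\bar P\|\le4r^{-K}/A$, and

$$\|P^{\otimes m}-\bar P^{\otimes m}\|\le(1+4r^{-K}/A)^m-1\le r^{-K}.\tag{7}$$

We also record that

$$z:=\sum_k|z_k|\le\frac3A=\frac{\theta}{48m^2},\qquad\Gamma:=\sum_k|z_k|\,\sigma(W_k)=\frac{2K\log r}\lambda .$$

*Passing to $m$ observations.* Write $(P'+D)^{\otimes m}=\sum_{i=0}^mM_i(D,\dots,D)$, where $M_i$ is a symmetric $i$-linear map. With $D_k=W_k-P'$,

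$$\bar P^{\otimes m}-P'^{\otimes m}=\sum_{i=1}^m\ \sum_{k_1,\dots,k_i}z_{k_1}\cdots z_{k_i}\,M_i(D_{k_1},\dots,D_{k_i}).$$

For nonempty $I\subset\{1,\dots,i\}$, let $W_I$ be the average of the laws $W_{k_j}$, $j\in I$. The polarization identity and Lemma 2 give

$$M_i(D_{k_1},\dots,D_{k_i})=\sum_I\frac{(-1)^{i-|I|}|I|^i}{i!}\int\big((1-t)P'+tW_I\big)^{\otimes m}\chi_i(dt).$$

The absolute coefficients in this sum total at most $(2e)^i\le6^i$, and exactly one when $i=1$. Each law inside the integral belongs to $\mathcal H_s$. Its components have a common mean, so its standard deviation is at most $\sigma(P')+\sqrt t\sum_j\sigma(W_{k_j})$.

We have thus found a finitely supported signed measure $\rho_P$ on $\mathcal H_s$ with $\bar P^{\otimes m}=P'^{\otimes m}+[\rho_P]$. It satisfies

$$\|\rho_P\|\le8\sum_{i\ge1}(48m^2z)^i\le9\theta\tag{8}$$

and, treating $i=1$ separately,

$$\begin{aligned}\int\sigma\,d|\rho_P|&\le9\theta\sigma(P')+N\Gamma+\sum_{i\ge2}i\,z^{i-1}\Gamma\,\frac{8(48m^2)^i}m\\&\le9\theta\sigma(P')+(1+1152\theta)N\Gamma .\end{aligned}\tag{9}$$

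The last step uses $\sum_{i\ge2}i\theta^{i-1}\le3\theta$ and $m\le N$.

*Removing negative weights.* Let $\nu_0$ be the unit mass at the law $\delta_1\in\mathcal H_1$. Using the positive and negative parts of $\rho_P$, define

$$\beta_j=\int(\delta_{P'}+\rho_P^+)\,\nu_j(dP),\qquad\nu_{j+1}=\int\rho_P^-\,\nu_j(dP).$$

Both are positive measures, carried by $\mathcal H_{-1}$ for even $j$ and by $\mathcal H_1$ for odd $j$. By (7) and (8),

$$\|\nu_j\|\le(9\theta)^j\le4^{-j},\qquad\big\|[\nu_j]-[\beta_j]+[\nu_{j+1}]\big\|\le4^{-j}r^{-K}.$$

Take the alternating sum over $j<J$. For large $J$, the positive measures

$$\tilde\pi_1=\nu_0+\sum_{j<J,\ j\text{ odd}}\beta_j,\qquad\tilde\pi_{-1}=\sum_{j<J,\ j\text{ even}}\beta_j$$

satisfy $\|[\tilde\pi_1]-[\tilde\pi_{-1}]\|\le2r^{-K}$. Each has mass at least one. Normalizing them therefore gives (3) and does not increase their integrals of $\sigma$.

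Put $w_j=\int\sigma\,d\nu_j$ and $G=4\sqrt A+(1+1152\theta)N\Gamma$. Then $w_0=0$, and (6) and (9) give

$$w_{j+1}\le9\theta w_j+G(9\theta)^j,\qquad\int\sigma\,d\beta_j+w_{j+1}\le(1+9\theta)w_j+G(9\theta)^j .$$

The first inequality yields $\sum_jw_j\le G/(1-9\theta)^2$. Summing the second then yields

$$\int\sigma\,d\tilde\pi_1+\int\sigma\,d\tilde\pi_{-1}\le\frac G{(1-9\theta)^2}.\tag{10}$$

Let $\pi_s$ be the average of the normalized $\tilde\pi_s$ and the reflection, under $y\mapsto-y$, of the normalized $\tilde\pi_{-s}$. This preserves (3), and each $\int\sigma\,d\pi_s$ is at most half the right side of (10). With $\theta=K^{-1/2}$ we have $\sqrt A=12mK^{1/4}$, and (4) follows.

For $q<1$, take $\theta=1/36$. The function $y\mapsto y^q$ is subadditive, and $\sum_k|z_k|\sigma(W_k)^q$ is bounded in $K$, being a geometric sum with ratio $r^{q-1}$. Thus (6) and (9) become

$$\sigma(P')^q\le\sigma(P)^q+C,\qquad\int\sigma^qd|\rho_P|\le9\theta\sigma(P')^q+C,$$

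with $C=C(m,q)$. The same recursions give (10) for $\sigma^q$, with $G=3C$. □

**Theorem 2.** *Let Assumption 1 hold and let $0<\gamma<1$. There is $n_0=n_0(\alpha,\gamma)$ with the following property. Suppose that $n\ge n_0$, that $m\ge1$ is finite, and that the continuous functions $f_1,f_{-1}$ satisfy*

$$\|f_1-f_{-1}\|_1\le\frac{2\gamma\lambda\bar\sigma}{(2m-1)\log n}.$$

*Then every $m$-observation algorithm with budget $n$ that guesses the index $s$ errs with probability greater than $\alpha$ on some problem with objective $f_s$, uniformly bounded noise and $\int\sigma\,d\mu\le\bar\sigma$.*

*Proof.* Put $\bar f=(f_1+f_{-1})/2$ and $\Delta=(f_1-f_{-1})/2$. Apply Lemma 3 with $K=\lceil\log(n\log n)/\log r\rceil$.

Consider first an ideal experiment with index $s$. The $j$th distinct point sampled receives an independent vector $(V_{j,1},\dots,V_{j,m})$ with law $[\pi_s]$. If this point is $x$, its $i$th evaluation returns $\bar f(x)+\Delta(x)V_{j,i}$. At most $n$ vectors are used. By (3), the two ideal experiments are within total variation distance $2nr^{-K}\le2/\log n$. Their error probabilities therefore sum to at least $1-2/\log n$. For large $n$, one of them exceeds $\alpha$. Fix that $s$.

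Now partition $S$ by dyadic cubes of a common side, and give the cells $E$ independent labels $P_E$ drawn from $\pi_s$. Given the labels, an evaluation at $x\in E$ returns $\bar f(x)+\Delta(x)V$, with $V$ freshly drawn from $P_E$. Every labeling defines a problem of the form (P), with objective exactly $f_s$ and uniformly bounded noise.

Reveal each label when its cell is first visited. This couples the experiment with the ideal one until two distinct sampled points fall in the same cell. An ideal run contains finitely many points, so the probability of that event tends to zero as the grid is refined. Hence the error probability, averaged over labelings, tends to a number greater than $\alpha$.

It remains to check the noise condition. We have

$$\int\sigma(x)\,d\mu=\sum_E\sigma(P_E)\int_E|\Delta|\,d\mu .$$

By (4), the mean of this sum over labelings is at most $(\gamma+o(1))\bar\sigma$, uniformly in $m$. This is less than $\bar\sigma$ for large $n$. For fixed $n$ and $m$, its variance is $O(\max_E\mu(E))$, which tends to zero because $\mu$ has no atoms. So the noise condition holds with probability tending to one as the grid is refined. On a fine enough grid, some labeling both satisfies it and has error probability greater than $\alpha$. □

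The class $\mathcal F$ enters the minimax error through the modulus

$$\omega(t)=\sup\{|f^*-h^*|:\ f,h\in\mathcal F,\ \|f-h\|_1\le t\}.$$

**Theorem 3.** *Under Assumptions 1–3, as $n\to\infty$,*

$$R_n(1)=(1+o(1))\,\frac12\,\omega\Big(\frac{2\lambda\bar\sigma}{\log n}\Big).$$

*For every fixed $m\ge2$,*

$$\frac{1-o(1)}2\,\omega\Big(\frac{2\lambda\bar\sigma}{(2m-1)\log n}\Big)\le R_n(m)\le\frac{1+o(1)}2\,\omega\Big(\frac{2\bar\sigma}{m\log n}\Big).$$

*The lower bound is uniform in $m$. The two bounds differ asymptotically by a factor of at most $2/\lambda<3.02$.*

*Proof.* Suppose $f,h\in\mathcal F$, $h^*\ge f^*$ and $0<\gamma<1$. The function $f+\gamma(h-f)$ lies in $\mathcal F$, and its minimum is at least $f^*+\gamma(h^*-f^*)$. Hence

$$\omega(\gamma t)\ge\gamma\,\omega(t).\tag{11}$$

An estimate with accuracy $\varepsilon$ distinguishes two objectives whose minima differ by more than $2\varepsilon$. Theorem 2 and (11) therefore give the lower bounds, on letting $\gamma\uparrow1$.

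On the event $\|\hat f-f\|_1<\eta_n$, the functions in Step 4 include $f$ and lie within $2\eta_n$ of each other. So $|\hat f_n^*-f^*|\le\omega(2\eta_n)/2$. Theorem 1 and (11) give the upper bounds. The comparison of the two bounds also follows from (11). □

## 4. The Case of Lipschitz Objectives

We now take $\mathcal F=\mathcal L$. Constants $c,C>0$ may depend on $S,\mu,b,L,\bar\sigma,\alpha$ and $q$, but not on $n$ or $m$. The symbol $\asymp$ denotes equality up to such constants.

Shrinking a convex piece toward one of its points shows that

$$\mu(B(x,\varepsilon))\ge c\,\varepsilon^{d^*}\qquad(x\in S,\ 0<\varepsilon\le1).\tag{12}$$

A piece of dimension $d^*$ contains a $d^*$-dimensional ball $S'$ at positive distance from all pieces of lower dimension. For $x\in S'$ and small $\varepsilon$, we also have $\mu(B(x,\varepsilon))\le C\varepsilon^{d^*}$.

Define the cone $\phi_{x,D}(y)=(D-L|y-x|)_+$ and put $\Psi(D)=\min_{x\in S}\|\phi_{x,D}\|_1$. The function $\Psi$ is continuous and strictly increasing, and $\Psi(D)\asymp D^{d^*+1}$ as $D\to0$.

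If $f^*-h^*=D$ and $x$ minimizes $h$, then $|f-h|\ge\phi_{x,D}$. Equality holds for $f=0$ and $h=-\phi_{x,D}$. Consequently,

$$\omega(\Psi(D))=D\qquad(0<D\le b).\tag{13}$$

**Corollary 1.** *Let Assumptions 1–3 hold with $\mathcal F=\mathcal L$. For every finite $m$ and all large $n$,*

$$c\,(m\log n)^{-1/(d^*+1)}\le R_n(m)\le C\,(m\log n)^{-1/(d^*+1)}.$$

*For the lower bound, the threshold on $n$ does not depend on $m$. The same bounds hold when the error in Definition 1 is replaced by the optimality gap $f(x_n^*)-f^*$.*

*Proof.* The bounds on $R_n(m)$ follow from Theorem 3 and (13).

For the lower bound on the gap, apply Theorem 2 to two negative cones of depth $D=c(m\log n)^{-1/(d^*+1)}$, with centers in $S'$ and disjoint supports. No point has gap less than $D$ for both.

For the upper bound, let $h$ be the function minimized in Step 4, and let $2D=\max|f-h|$. Since $f-h$ is $2L$-Lipschitz, $\|f-h\|_1\ge2\Psi(D)$. When $\|\hat f-f\|_1<\eta_n$, this gives $\Psi(D)\le\eta_n$. The gap is then at most $4D\le C\eta_n^{1/(d^*+1)}$. □

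In particular, a worst-case error of order $n^{-a}$ requires $m$ to be at least of order $n^{a(d^*+1)}/\log n$. The next theorem supplies the remaining entries of the table.

**Theorem 4.** *Let Assumptions 1–3 hold with $\mathcal F=\mathcal L$ and $0<q\le2$. Then:*

*(a) $R_n(\infty,q)\asymp n^{-1/(d^*+2+2d^*/q)}$.*

*(b) $R_n(1,2)\asymp R_n(\infty,2)$.*

*(c) If $q<1$ and $m$ is fixed and finite, then $\liminf_nR_n(m,q)>0$.*

*Proof.* Take a maximal $\varepsilon$-separated subset of $S$. The open balls $B_j$ of radius $\varepsilon/2$ around its points are disjoint. By (12), there are at most $C\varepsilon^{-d^*}$ of them.

For the upper bound in (a), draw $X_j$ from $\mu(\cdot\mid B_j)$, and let $\bar Y_j$ be the mean of $k$ replications there. Then

$$\sum_j\mathbb P(|\bar Y_j-f(X_j)|>\varepsilon)\le\sum_j\frac{\mathbb E\,\sigma(X_j)^q}{(\varepsilon\sqrt k)^q}\le\frac{C}{\varepsilon^{d^*+q}k^{q/2}} .$$

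This is at most $\alpha$ for a suitable $k\asymp\varepsilon^{-2-2d^*/q}$. Outside these events, $\min_j\bar Y_j$ is within $(1+2L)\varepsilon$ of $f^*$.

For the upper bound in (b), instead evaluate $k$ independent points from each $\mu(\cdot\mid B_j)$, once each. Their average noise has variance $k^{-1}\int\sigma^2\,d\mu(\cdot\mid B_j)$, so the same calculation applies with $q=2$.

For the lower bounds, choose $J\ge c\varepsilon^{-d^*}$ functions $f_j=-\phi_{x_j,\varepsilon}$ with $x_j\in S'$ and disjoint supports. In problem $j$, an observation at $x$ equals $f_j(x)/p$ with probability $p$ and zero otherwise. Then $\int\sigma^qd\mu\le C\varepsilon^{d^*+q}p^{-q/2}$. So Assumption 3 holds for a suitable $p\asymp\varepsilon^{2+2d^*/q}$.

When all observations are identically zero, some support receives at most $n/J$ evaluations in expectation. The run on the corresponding problem $j$ is within total variation distance $np/J$ of this zero run, while the optimal values differ by $\varepsilon$. Thus $R_n(\infty,q)\ge\varepsilon/2$ whenever $np/J<1-2\alpha$. This completes (a) and (b).

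For (c), use the last assertion of Lemma 3 and the constant objectives $f_s\equiv s\Delta$. Choose $\Delta\in(0,b]$, independently of $K$, so that $\Delta^q\int\sigma^qd\pi_s<\bar\sigma^q$. The proof of Theorem 2, with $\sigma^q$ in the noise condition, gives $R_n(m,q)\ge\Delta$ for all large $n$. □

## 5. Examples

**A mixed binary and continuous box.** Let $S=\{0,1\}^k\times[0,1]^{d^*}$, with equal weights on the pieces, and let $\mathcal F=\mathcal L$. Write $v_{d^*}$ for the volume of the unit ball in $\mathbb R^{d^*}$. For small $D$, the minimum defining $\Psi$ is attained at a corner, so

$$\Psi(D)=\frac{v_{d^*}D^{d^*+1}}{2^{k+d^*}(d^*+1)L^{d^*}} .$$

Theorem 3 and (13) give

$$R_n(1)\sim\left(\frac{2^k(d^*+1)L^{d^*}\lambda\bar\sigma}{v_{d^*}\log n}\right)^{1/(d^*+1)}.$$

On the unit interval this is $\sqrt{\lambda L\bar\sigma/\log n}$, against order $n^{-1/5}$ with replication. With four binary and three continuous variables, the numbers used in the experiment of [13], the orders are $(\log n)^{-1/4}$ and $n^{-1/11}$.

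**A choice between two systems.** Let $S=\{0,1\}\times[0,1]$ with equal weights. Suppose $f$ is known to equal $0$ on one segment and $\varepsilon$ on the other, so the continuous variable affects only the noise. The task is to select the better segment with error probability at most $\alpha$, whenever $\int\sigma\,d\mu\le\bar\sigma$.

The two possible objectives are at $L^1$ distance $\varepsilon$. Theorem 1 shows that choosing the one nearer to $\hat f$ succeeds for large $n$ once $\eta_n\le\varepsilon/2$. Theorem 2 gives the matching lower bound. As $\varepsilon\to0$, the least sufficient budget for a single observation algorithm is therefore

$$\exp\left(\frac{2\lambda\bar\sigma+o(1)}{\varepsilon}\right).$$

Drawing one random point on each segment and replicating there needs only $O(\varepsilon^{-2})$ evaluations, by the calculation in Theorem 4(a).

We have not determined the exact constant for $m\ge2$, or matching upper bounds when $m$ grows with $n$.
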